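\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}

\title[The Schr\"odinger problem with fixed marginals]{From the Schr\"odinger problem to the Monge-Kantorovich problem without moving the marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{examples}[theorem]{Examples}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\gn}{\mathsf{n}}
\newcommand{\pih}{\widehat{\pi}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\eps}{\varepsilon}
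\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\Step}[1]{\par\medskip\noindent$\bullet$\ \emph{#1.}}

\begin{document}

\begin{abstract}
L\'eonard proved that the Schr\"odinger problem of a rescaled random walk tends to a Monge-Kantorovich problem, provided that the final marginal may move with the scale. We determine when it can be kept fixed, for compactly supported marginals within reach of each other. This is possible for all continuous densities if and only if the step satisfies Cram\'er's condition. For H\"older densities, every walk has a critical exponent, which is an explicit Diophantine exponent of its step. Below this exponent, a generic final marginal cannot be reached with finite entropy at any scale. Above it, we obtain the transport limit, a universal second order term, and a description of the minimizer up to a vanishing relative entropy. The step need not have a density. For instance, almost every planar walk with six possible steps carries a disc exactly onto a square, at an asymptotically optimal cost.
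\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $S_n=Z_1+\dots+Z_n$ be a random walk in $\RR^d$, and let $R^k$ be the law of the path $(X_0+S_{\lfloor kt\rfloor}/k)_{0\le t\le1}$, where $X_0$ is independent of the steps and has law $\mu_0$. Schr\"odinger's problem asks for the path measure with prescribed marginals $\mu_0,\mu_1$ which is closest to $R^k$ in relative entropy. Denote its value by $\cS_k(\mu_0,\mu_1)$. Denote by $\cT(\mu_0,\mu_1)$ the optimal transport cost for $c(y-x)$, where $c$ is the Cram\'er transform of the step. L\'eonard \cite{Leo12} proved that
\[
 \frac1k\,\cS_k(\mu_0,\mu_1^k)\longrightarrow\cT(\mu_0,\mu_1)
 \qquad\text{for \emph{some} sequence }\mu_1^k\to\mu_1 .
\]
This statement does not concern the problem one started with, in which $\mu_1$ is the observed configuration. It does not even say that this problem has a solution. L\'eonard pointed out \cite[Remark 4.5]{Leo12} that the modification is unavoidable when the step and $\mu_0$ are both discrete and $\mu_1$ is diffuse. This article deals with marginals that have densities, and finds out when one may take $\mu_1^k=\mu_1$.

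\subsection*{An informal presentation of the difficulty}
Suppose that the step takes finitely many values. Then a particle has finitely many possible destinations. If $\mu_0$ and $\mu_1$ are uniform on a disc and on a square, an admissible process splits the disc into finitely many fractional pieces, which are reassembled by translations into the square. So the mere finiteness of $\cS_k$ is a fractional form of Tarski's circle squaring problem, with prescribed translations.

The obstruction is resonance. If $e^{i\xi\cdot Z}$ is nearly constant for a large frequency $\xi$, the walk can hardly change the modulus of the Fourier transform of its law at $k\xi$. The marginals must be smooth enough to make up for this. The rate function $c$ does not detect such resonances.

\subsection*{Presentation of the results}
We show that resonance is the only obstruction. Theorems \ref{thm-yes} and \ref{thm-no} give a dichotomy. On one side, the unmodified problem is solvable for all large $k$, and
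\begin{equation}\label{eq-main}
 \cS_k(\mu_0,\mu_1)=k\,\cT(\mu_0,\mu_1)+\tfrac12\Ent(\mu_1)-\tfrac12\Ent(\mu_0)+o(1),
\end{equation}
where $\Ent$ is the entropy relative to Lebesgue measure. On the other side, $\cS_k(\mu_0,\mu_1)=\infty$ for every $k$ and a generic $\mu_1$. For continuous densities, the dividing line is Cram\'er's condition
\begin{equation}\label{eq-cramer}
 \limsup_{|\xi|\to\infty}|\EE e^{i\xi\cdot Z}|<1 .
\end{equation}
For $C^\alpha$ densities, it is $\alpha=\tau$, where $\tau\in[0,\infty]$ measures how fast $e^{i\xi\cdot Z}$ can approach a constant in an exponential Orlicz norm.

The second term of \eqref{eq-main} does not depend on the walk. We also prove that the minimizer is asymptotically the walk tilted by a Kantorovich potential, and that it has Gaussian fluctuations around the optimal map. No regularity of this map is assumed.

\subsection*{Literature}
Convergence with fixed marginals is known for Brownian motion \cite{Mik04}, and for reference measures of the form $e^{-kc}\mu_0\otimes\mu_1$ and their perturbations \cite{CDPS17,NW22}. For Brownian motion, \eqref{eq-main} is the expansion discovered by Adams, Dirr, Peletier and Zimmer \cite{ADPZ11}, which links large deviations to the Jordan-Kinderlehrer-Otto scheme. Its relation to the Schr\"odinger problem is raised in \cite{Leo12}. It was extended to other diffusions in \cite{EMR15,CT21}. For kernels $e^{-kc}$ with non-quadratic $c$, see Pal \cite{Pal19}, Carlier, Pegon and Tamanini \cite{CPT23}, and Nenna, Pass, Pegon and Tocquec \cite{NPPT26}. In these works the reference kernel has a positive density, so that small errors in the marginals can be repaired with product measures. For a singular walk, product measures have infinite entropy. The Gaussian computations of Section \ref{sec-proofs} follow a pattern familiar from these papers. What is new is the exact repair of the marginals, and the sharp condition under which it is possible.

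Several ideas come from elsewhere. Laczkovich \cite{Lac90,Lac92} squared the circle by means of the equidistribution of generic translations. Marks and Unger \cite{MU17} turned such estimates into bounded flows by a telescoping sum of averages, which we use in dual form. Spectral gaps were used for equidecompositions in \cite{GMP22}. That the loss of derivatives in a small divisor problem can equal the Diophantine exponent goes back to R\"ussmann \cite{Rus75}. Diophantine step distributions appear in the local limit theorems of Breuillard \cite{Bre05}.

\subsection*{Organization of the paper}
Section \ref{sec-problems} presents the two problems. The results are stated in Section \ref{sec-results} and illustrated in Section \ref{sec-examples}. They are proved in Section \ref{sec-proofs}, up to an estimate on the transport of small remainders which is established in Section \ref{sec-rem}. This estimate rests on a Poincar\'e inequality, proved in Section \ref{sec-poincare}. The Appendix contains a local large deviation bound.

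\subsection*{Notation}
$H(\cdot|\cdot)$ is the relative entropy. For random vectors, $H(Y|Y')$ is the relative entropy of their laws. We write $\Ent(\rho\,dx)=\int\rho\log\rho\,dx$ and $\hat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. The centered Gaussian law with covariance $\Sigma$ and its density are both denoted by $\gn_\Sigma$, and $|a|_M^2=Ma\cdot a$. The open ball is $B(x,r)$, with $B_r=B(0,r)$, and $\osc_\delta f(x)$ is the oscillation of $f$ on $B(x,\delta)$. The space $C^\alpha$ is the usual H\"older space on $\RR^d$, and $C^0=C_b$ is the space of bounded continuous functions. The letters $C$ and $\kappa$ stand for large and small positive constants which do not depend on $k$.

\section{Monge-Kantorovich and Schr\"odinger problems for a random walk}\label{sec-problems}

\subsection*{The walk and its cost}
Throughout, the law $m$ of the step $Z$ is not carried by an affine hyperplane, and $\Lambda(p)=\log\EE e^{p\cdot Z}$ is finite for all $p\in\RR^d$. Let $c=\Lambda^*$ and let $D$ be the interior of the convex hull of $\supp m$. Then $\nabla\Lambda$ is a smooth diffeomorphism from $\RR^d$ onto $D$, with inverse $\nabla c$; see \cite[Chapter 9]{BN78}.

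For $v\in D$ and $p=\nabla c(v)$, the tilted law $e^{p\cdot z-\Lambda(p)}m(dz)$ has mean $v$ and covariance $\Sigma(v)=\nabla^2c(v)^{-1}$. Let $\gn^k_v$ be the law of $(S_k-kv)/\sqrt k$ when the steps have this tilted law. By the central limit theorem for triangular arrays,
\begin{equation}\label{eq-clt}
 \gn^k_{v_k}\to\gn_{\Sigma(v)}\quad\text{narrowly, whenever }v_k\to v\in D .
\end{equation}

A pair $(\mu_0,\mu_1)$ of probability measures is \emph{within reach} if the supports $K_i=\supp\mu_i$ are compact and $K_1-K_0\subset D$. The last condition is void when $D=\RR^d$. For such a pair, we fix $\delta_0>0$ and a compact convex set $K\subset D$ which contains $K_1-K_0+B_{20\delta_0}$.

\subsection*{The Monge-Kantorovich problem}
This is
\begin{equation}\label{MK}
 \int c(y-x)\,\pi(dxdy)\to\min;\qquad\pi_0=\mu_0,\ \pi_1=\mu_1,\tag{MK}
\end{equation}
with value $\cT=\cT(\mu_0,\mu_1)$. Let the pair be within reach. By Kantorovich duality \cite[Theorem 5.10]{Vil09}, there are potentials
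\[
 \varphi(x)=\max_{y\in K_1}\{\psi(y)-c(y-x)\},\qquad
 \psi(y)=\min_{x\in K_0}\{\varphi(x)+c(y-x)\}
\]
with $\cT=\int\psi\,d\mu_1-\int\varphi\,d\mu_0$. We fix such a pair. These formulas define a semiconvex function $\varphi$ near $K_0$ and a semiconcave function $\psi$ near $K_1$. Put
\[
 I(x,y)=c(y-x)+\varphi(x)-\psi(y),\qquad
 \Gamma=\{(x,y)\in K_0\times K_1: I(x,y)=0\}.
\]
Then $I\ge0$ on $K_0\times K_1$, the set $\Gamma$ projects onto $K_0$ and $K_1$, and it carries all optimal plans.

Suppose that $\mu_i=\rho_i\,dx$ with $\rho_i$ continuous almost everywhere. Call $(x,y)\in\Gamma$ \emph{regular} if $\rho_0$ and $\rho_1$ are positive and continuous at $x$ and $y$ respectively, and if $\varphi$ and $\psi$ are twice differentiable there in the sense of Alexandrov. This means that the function has a second order expansion and that its sub- or superdifferential has the corresponding first order expansion. It holds almost everywhere \cite[Theorem 14.25]{Vil09}.

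\begin{lemma}\label{lem-regular}
The problem \eqref{MK} has a unique solution $\pih$. It is induced by a map $T$, and $\pih$-almost every point is regular. At a regular point $(x,y)$, put
\[
 \Sigma=\Sigma(y-x),\qquad A=\mathrm{Id}+\Sigma\nabla^2\varphi(x),\qquad M=\Sigma^{-1}-\nabla^2\psi(y).
\]
Then $M$ is positive definite, $M^{-1}=A\Sigma$, and:
\begin{enumerate}[(a)]
\item for $(x',y')\in\Gamma$, we have $y'-y=A(x'-x)+o(|x'-x|)$ as $x'\to x$, and $x'-x=A^{-1}(y'-y)+o(|y'-y|)$ as $y'\to y$;
\item $I(x+a,y+b)=\frac12|b-Aa|_M^2+o(|a|^2+|b|^2)$;
\item $\det(\Sigma M)=\rho_1(y)/\rho_0(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(x',y')\in\Gamma$, then $p'=\nabla c(y'-x')$ is a subgradient of $\varphi$ at $x'$ and a supergradient of $\psi$ at $y'$, and $y'-x'=\nabla\Lambda(p')$. Hence $x'$ determines $y'$ wherever $\varphi$ is differentiable. As both marginals are absolutely continuous, the first assertions follow.

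Expanding $p'$ gives the two relations in (a), with $\Sigma M$ in place of $A^{-1}$. Since $K_0$ contains a neighborhood of $x$, they force $\Sigma MA=\mathrm{Id}$. Thus $MA=\Sigma^{-1}$ and $A^{\mathsf T}MA=\Sigma^{-1}+\nabla^2\varphi(x)$, which gives (b). The matrix $M$ is invertible, and nonnegative because $I\ge0$. Finally, by (a), $\mu_0(B(x,r))$ lies between the $\mu_1$-measures of two ellipsoids $y+AB_{r(1\pm o(1))}$. Letting $r\to0$ gives $\rho_0(x)=|\det A|\,\rho_1(y)$, which is (c).
\end{proof}

\subsection*{The Schr\"odinger problem}
On the space of c\`adl\`ag paths, with canonical process $(X_t)$, this is
\begin{equation}\label{Sk}
 H(P|R^k)\to\min;\qquad P_0=\mu_0,\ P_1=\mu_1,\tag{S$^k$}
\end{equation}
with value $\cS_k=\cS_k(\mu_0,\mu_1)$. As recalled in \cite[Section 2]{Leo12}, $\cS_k$ is also the infimum of $H(\pi|R^k_{01})$ over the couplings $\pi$ of $\mu_0$ and $\mu_1$, where $R^k_{01}$ is the law of the endpoints. If $\cS_k<\infty$, there is a unique minimizer $\Ph^k$, which is a mixture of the bridges of $R^k$.

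For $u\in C_b$, $0\le n\le k$ and integrable functions $f_0,f_1$, put
\[
 u_n(x)=\log\EE e^{u(x+S_{k-n}/k)},\qquad
 V_k(u;f_0,f_1)=\int u\,f_1\,dx-\int u_0\,f_0\,dx .
\]
The function $\cS_k(\mu_0,\cdot)$ is convex and has narrowly compact sublevel sets. By the variational formula for the entropy, its conjugate is $u\mapsto\int u_0\,d\mu_0$. The Fenchel-Moreau theorem therefore gives
\begin{equation}\label{eq-dual}
 \cS_k(\rho_0\,dx,\rho_1\,dx)=\sup_{u\in C_b}V_k(u;\rho_0,\rho_1).
\end{equation}

\section{Statement of the main results}\label{sec-results}

\subsection*{The critical exponent}
For a compactly supported probability measure $\nu$, define
\begin{align*}
 \omega_\nu(\xi)&=\inf\Big\{s>0:\int\exp\big(|e^{i\xi\cdot z}-\hat\nu(\xi)|/s\big)\,\nu(dz)\le2\Big\},\\
 \tau(\nu)&=\limsup_{|\xi|\to\infty}\frac{-\log\omega_\nu(\xi)}{\log|\xi|}\in[0,\infty].
\end{align*}
An exponential norm is appropriate here because using a step of probability $q$ costs only $\log(1/q)$. A \emph{truncation} of the walk is the law of $S_n$ conditioned on an event $\{|S_n|\le r\}$ of positive probability, where $n\ge1$. The \emph{critical exponent} of the walk is
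\[
 \tau=\inf\{\tau(\nu):\nu\text{ is a truncation of the walk}\}.
\]
When $Z$ is bounded, $\tau=\tau(m)$; see Section \ref{sec-examples}.

\subsection*{The main results}

\begin{theorem}\label{thm-yes}
Let $\mu_0,\mu_1$ be within reach, with bounded Borel densities $\rho_0,\rho_1$ which vanish outside a bounded set. Assume one of the following.
\begin{enumerate}
\item[(A)] Cram\'er's condition \eqref{eq-cramer} holds, and $\rho_0,\rho_1$ are continuous almost everywhere.
\item[(B)] $\rho_0,\rho_1\in C^\alpha$ for some $\alpha>\tau$.
\item[(C)] $\int\osc_\delta\rho_i\,dx=O(\delta^\alpha)$ as $\delta\to0$, for $i=0,1$ and some $\alpha\in(\tau,1]$.
\end{enumerate}
Then \eqref{Sk} has a unique solution $\Ph^k$ with finite entropy for all large $k$, and:
\begin{enumerate}
\item $\cS_k=k\,\cT+\frac12\Ent(\mu_1)-\frac12\Ent(\mu_0)+o(1)$.
\item $H(\Ph^k|Q^k)\to0$, where
\[
 \frac{dQ^k}{dR^k}=\frac{\1_{K_1}(X_1)\,e^{k\psi(X_1)}}{E_{R^k}\big[\1_{K_1}(X_1)\,e^{k\psi(X_1)}\mid X_0\big]} .
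\]
\item $\Ph^k$ converges narrowly to the law of $((1-t)X_0+tT(X_0))_{0\le t\le1}$, where $X_0$ has law $\mu_0$. Under $\Ph^k$, the pair $\big(X_0,\sqrt k\,(X_1-T(X_0))\big)$ converges in law to $\mu_0(dx)\,\gn_{M^{-1}}(db)$, with $M$ evaluated at $(x,T(x))$.
\end{enumerate}
\end{theorem}

In all three cases the densities are continuous almost everywhere, so Lemma \ref{lem-regular} applies. The condition in (C) is a form of Keller's generalized bounded variation \cite{Kel85}.

For a closed ball $\overline B$ and $\alpha\ge0$, let $\mathcal P^\alpha(\overline B)$ be the set of probability densities in $C^\alpha$ which vanish outside $\overline B$. It is complete for the $C^\alpha$ norm.

\begin{theorem}\label{thm-no}
Assume either that $\alpha=0$ and \eqref{eq-cramer} fails, or that $0<\alpha<\tau$. Let $\mu_0$ be any compactly supported probability measure and $\overline B$ any closed ball. Then, for all $\rho_1$ in a dense $G_\delta$ subset of $\mathcal P^\alpha(\overline B)$,
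\[
 \cS_k(\mu_0,\rho_1\,dx)=\infty\qquad\text{for every }k\ge1 .
\]
\end{theorem}

The two theorems yield a characterization of Cram\'er's condition.

\begin{corollary}
The following assertions are equivalent, where ``all pairs'' means all pairs within reach with continuous densities.
\begin{enumerate}[(i)]
\item The step satisfies Cram\'er's condition.
\item For all pairs, $\cS_k<\infty$ for at least one $k$.
\item For all pairs, $\cS_k/k\to\cT$.
\item For all pairs, the expansion \eqref{eq-main} holds.
\end{enumerate}
\end{corollary}

\begin{remarks}\
\begin{enumerate}
\item In the same way, $\tau$ is the infimum of the $\alpha>0$ for which any one of (ii), (iii), (iv) holds for all $C^\alpha$ pairs within reach.
\item We do not decide the borderline case $\alpha=\tau>0$. Nor do we treat unbounded supports, or displacements on the boundary of $D$.
\end{enumerate}
\end{remarks}

\section{From step distributions to critical exponents}\label{sec-examples}

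\subsection*{Bounded steps}
The quantity $\omega_\nu(\xi)$ is an Orlicz norm of $e^{i\xi\cdot z}-\hat\nu(\xi)$. By Jensen's inequality, it is at most twice the norm of $e^{i\xi\cdot z}-b$, for any constant $b$. Conditioning on an event of positive probability multiplies the norm by at most a constant. Moreover,
\[
 |e^{i\xi\cdot S_n}-\hat m(\xi)^n|\le\sum_{j\le n}|e^{i\xi\cdot Z_j}-\hat m(\xi)| .
\]
Hence, if $Z$ is bounded, every truncation $\nu$ satisfies $\omega_\nu\le C_\nu\,\omega_m$, and $\tau=\tau(m)$.

\subsection*{Finitely many steps}
Suppose that $Z$ takes exactly $d+1+r$ values. After an affine change of coordinates, they are $0$, the canonical basis, and $z_1,\dots,z_r$. Write $\xi=2\pi(q+e)$ with $q\in\mathbb Z^d$ and $e\in[-\frac12,\frac12]^d$. Then $\omega_m(\xi)$ is comparable to $|e|+\max_j\mathrm{dist}(q\cdot z_j,\mathbb Z)$. Thus $\tau=\infty$ if $r=0$, and otherwise
\[
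 \tau=\limsup_{q\in\mathbb Z^d,\ |q|\to\infty}\frac{-\log\max_j\mathrm{dist}(q\cdot z_j,\mathbb Z)}{\log|q|}.
\]
This is the classical exponent of a system of linear forms. Dirichlet's theorem \cite[Chapter II]{Sch80} gives $\tau\ge d/r$. Since $\sum_{q\ne0}|q|^{-\sigma r}<\infty$ for $\sigma>d/r$, the Borel-Cantelli lemma gives $\tau=d/r$ for almost every choice of the values.

\begin{examples}\
\begin{enumerate}
\item For lattice walks, such as the Bernoulli and Poisson walks of \cite[Examples 4.4]{Leo12}, $\tau=\infty$. No finite amount of smoothness is enough to fix the marginals.
\item If $Z$ takes the values $-1,0,\sqrt2$, then $\tau=1$. Theorem \ref{thm-yes} applies to $C^{1+\eps}$ densities, whereas a generic $C^{1-\eps}$ density is never reached.
\item For almost every choice of six steps in the plane, $\tau=2/3$. By (C), Theorem \ref{thm-yes} applies to the uniform laws on any disc and any square within reach. More generally, it applies to uniform laws on bounded sets of positive volume whose boundaries have upper box dimension less than $d-\tau$.
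\item If $m$ is the ternary Cantor measure, then $|\hat m(\xi)|=\prod_{j\ge1}|\cos(3^{-j}\xi)|\le\cos(1/3)$ for $|\xi|\ge1$. This singular walk falls under (A).
\end{enumerate}
\end{examples}

\section{Proofs of the results of Section \ref{sec-results}}\label{sec-proofs}

\subsection*{Proof of Theorem \ref{thm-no}}
Fix $k$. Take $r$ so large that $k|y-x|\le r$ on $\supp\mu_0\times\overline B$ and that $\PP(|S_k|\le r)>0$. Let $\nu$ be the corresponding truncation of $S_k$. We claim that
\begin{equation}\label{eq-res}
 \liminf_{|\xi|\to\infty}|\xi|^\alpha\omega_\nu(\xi)=0 .
\end{equation}
If $\alpha<\tau$, this follows from $\tau\le\tau(\nu)$. If \eqref{eq-cramer} fails, choose $|\xi_j|\to\infty$ with $|\hat m(\xi_j)|\to1$. The bounded functions $e^{i\xi_j\cdot z}-\hat m(\xi_j)^k$ then tend to zero in $\nu$-probability, so that $\omega_\nu(\xi_j)\to0$.

Let $\pi$ couple $\mu_0$ and $\mu_1=\rho_1dx$, and let $Y=k(y-x)$. The law of $Y$ under $\pi$ has entropy at most $H(\pi|R^k_{01})$ relative to $\nu$. By the entropy inequality,
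\[
 |\hat\mu_1(k\xi)-\hat\nu(\xi)\hat\mu_0(k\xi)|
 \le\int|e^{i\xi\cdot Y}-\hat\nu(\xi)|\,d\pi
 \le\big(H(\pi|R^k_{01})+\log2\big)\,\omega_\nu(\xi).
\]
So, if $\cS_k<\infty$, then $\rho_1$ belongs for some integer $j$ to the closed set $\mathcal F_{k,j}$ of densities for which the left-hand side is at most $j\,\omega_\nu(\xi)$ for all $\xi$. By Baire's theorem, it is enough to show that $\mathcal F_{k,j}$ has empty interior.

Suppose that $\rho$ is an interior point. Take a nonzero smooth function $\chi\ge0$ with compact support in $\{\rho>0\}$. Put
\[
 h_\xi(y)=|\xi|^{-\alpha}\chi(y)\big(\cos(k\xi\cdot y)-b_\xi\big),
\]
where $b_\xi$ is chosen so that $\int h_\xi=0$. As $|\xi|\to\infty$, we have $b_\xi\to0$, the function $h_\xi$ stays bounded in $C^\alpha$, and $|\xi|^\alpha\hat h_\xi(k\xi)\to\frac12\int\chi$. For a small fixed $t>0$ and all large $\xi$, both $\rho$ and $\rho+th_\xi$ belong to $\mathcal F_{k,j}$. Hence $t|\hat h_\xi(k\xi)|\le2j\,\omega_\nu(\xi)$, which contradicts \eqref{eq-res}.\qed

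\subsection*{The lower bound in Theorem \ref{thm-yes}}
From now on, the hypotheses of Theorem \ref{thm-yes} are in force. Put
\[
 \mathcal E=\tfrac12\Ent(\mu_1)-\tfrac12\Ent(\mu_0)=\frac12\int\log\frac{\rho_1(y)}{\rho_0(x)}\,\pih(dxdy).
\]
The integrand is integrable, since the densities are bounded and compactly supported. Let $\tilde m_k(dv)=\1_K(v)e^{kc(v)}\,\PP(S_k/k\in dv)$. For $x\in K_0$, put
\[
 G_k(x)=\int_{K_1-x}e^{-kI(x,x+v)}\,\tilde m_k(dv).
\]
The denominator in the definition of $Q^k$ is $e^{k\varphi(X_0)}G_k(X_0)$.

\begin{lemma}\label{lem-lower}
If $(x,y)$ is regular, then $G_k(x)\to(\rho_0(x)/\rho_1(y))^{1/2}$, and the law of $\sqrt k(X_1-y)$ under $Q^k(\cdot\mid X_0=x)$ tends to $\gn_{M^{-1}}$. Moreover, $\limsup_k\int\log G_k\,d\mu_0\le-\mathcal E$.
\end{lemma}

\begin{proof}
Let $v_0\in K$ and $p_0=\nabla c(v_0)$. On $K\cap B(v_0,k^{-1/2})$ we have $kc(v)\le k(p_0\cdot v-\Lambda(p_0))+C$. Hence $\tilde m_k(B(v_0,k^{-1/2}))\le C$. By a covering argument, for all $\kappa>0$ and $t\ge0$,
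\begin{equation}\label{eq-tail}
 \int_{\sqrt k|v-v_0|\ge t}e^{-\kappa k|v-v_0|^2}\,\tilde m_k(dv)\le C_\kappa\, e^{-\kappa t^2/2}.
\end{equation}

Let $(x,y)$ be regular and $v_0=y-x$. In the variable $b=\sqrt k(v-v_0)$, the measure $\tilde m_k$ is $\exp(\frac12|b|^2_{\Sigma^{-1}}+o(1))\,\gn^k_{v_0}(db)$, locally uniformly in $b$. It therefore converges vaguely to $\det(2\pi\Sigma)^{-1/2}db$. By Lemma \ref{lem-regular}, $kI(x,y+b/\sqrt k)\to\frac12|b|_M^2$ locally uniformly. Since $y$ is the only zero of $I(x,\cdot)$ in $K_1$, we also have $I(x,y')\ge\kappa_x|y'-y|^2$ on $K_1$, and \eqref{eq-tail} controls the tails. This gives $G_k(x)\to\det(\Sigma M)^{-1/2}$ and the Gaussian limit.

To integrate, we use Minty's change of variables, as in \cite{CPT23}. For $w\in\RR^d$, let $I_w(v)=I(w-v/2,w+v/2)$, defined for those $v$ for which this pair is in $K_0\times K_1$. Exchanging the endpoints of two such pairs and using $I\ge0$, we get
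\[
 I_w(v)+I_w(v')\ge c(v)+c(v')-2c\big(\tfrac{v+v'}2\big)\ge2\kappa|v-v'|^2 .
\]
If $v'$ minimizes $I_w$, then $I_w(v)\ge\kappa|v-v'|^2$. By \eqref{eq-tail},
\[
 \int_{K_0}G_k\,dx=\int dw\int e^{-kI_w(v)}\,\tilde m_k(dv)\le C .
\]
As $\rho_0$ is bounded, $(\log^+G_k)_k$ is uniformly $\mu_0$-integrable. Fatou's lemma completes the proof.
\end{proof}

\subsection*{The transport of a small remainder}
We fix a translation invariant norm $\|\cdot\|$ on compactly supported functions, and a truncation $\nu$ of some $S_{n_0}$, as follows.
\begin{itemize}
\item In case (A), $\|f\|=\sup|f|$, and $\nu$ satisfies Cram\'er's condition. Any truncation of $S_1$ with a large radius will do.
\item In case (B), $\beta=\alpha$, $\|f\|$ is the $C^\beta$ norm, and $\tau(\nu)<\beta$.
\item In case (C), $\tau(\nu)<\beta<\alpha$, and $\|f\|=\sup|f|+\sum_{j\ge0}2^{j\beta}\int\osc_{2^{-j}}f\,dx$.
\end{itemize}
We also fix a smooth even probability density $\theta$ with compact support in $B_1$. The size of a function at the scale of one step is measured by
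\[
 N_k(f)=\int\|\theta\,f(a+\cdot/k)\|\,da .
\]

\begin{lemma}\label{lem-N}
Let $g^k$ be smooth functions supported in a fixed ball, and let $i\in\{0,1\}$.
\begin{enumerate}[(a)]
\item If $\sup|\nabla^jg^k|=O(k^j)$ for each $j\ge0$, then $N_k(\rho_i-g^k)=O(1)$.
\item If $\sup|\nabla^jg^k|=O(k^{j/2})$ for each $j\ge0$, then $N_k(\rho_i-g^k)\le\|\theta\|\int|\rho_i-g^k|\,dx+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $N_k(f)\le\|\theta\|\int|f|+N_k'(f)$, where
\[
 N'_k(f)=\int\big\|\theta\,\big(f(a+\cdot/k)-f(a)\big)\big\|\,da .
\]
On functions supported in $B_1$, the norm is dominated by some $C^j$ norm. So $N_k'(g^k)$ is $O(1)$ in (a) and $O(k^{-1/2})$ in (b). It remains to see that $N_k'(\rho_i)\to0$. In case (A), $N_k'(\rho_i)\le C\int\osc_{1/k}\rho_i\to0$. In case (B), $N_k'(\rho_i)=O(k^{-\min(\alpha,1)})$. In case (C), the inequality
\[
 \osc_\delta(\theta g)\le C\,\1_{B_2}\big(\osc_\delta g+\delta\sup\nolimits_{B_3}|g|\big),\qquad\delta\le1,
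\]
and Fubini's theorem give $N_k'(\rho_i)=O(k^{-\alpha})$.
\end{proof}

The arithmetic of the walk enters only through the next result, which is proved in Section \ref{sec-rem}.

\begin{proposition}\label{prop-rem}
There is a constant $C$ such that the following holds for all large $k$. Let $u\in C_b$ satisfy $V_k(u;\rho_0,\rho_1)\ge0$. Let $0\le f_i\le\rho_i$, $i=0,1$, have the same integral $\eps>0$, and let $\gamma$ be a measure with marginals $f_0\,dx$ and $f_1\,dx$. Then
\[
 V_k(u;f_0,f_1)\le k\int c(y-x)\,d\gamma+\eps\log(C/\eps)+C\big(N_k(f_0)+N_k(f_1)\big).
\]
\end{proposition}

\subsection*{The upper bound in Theorem \ref{thm-yes}}

\begin{lemma}\label{lem-upper}
We have $\limsup_k(\cS_k-k\cT)\le\mathcal E$.
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/4)$. By the theorems of Lusin and Egorov, there is a compact set $G$ of regular points with $\pih(G)\ge1-\eps$, on which the first and second derivatives of $\varphi$ and $\psi$ are continuous, and on which their expansions and those of Lemma \ref{lem-regular}(a) are uniform. Both coordinate projections are injective on $G$. They send $\pih|_G$ to the restrictions of $\mu_0$ and $\mu_1$ to their images $G_0'$ and $G_1'$.

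By \eqref{eq-dual}, and since $u=0$ gives the value zero, it is enough to bound $V_k(u;\rho_0,\rho_1)$ when it is nonnegative. None of the error terms below depends on $u$.

\Step{A local model}
Let $z=(x,y)\in G$, $v=y-x$ and $p=\nabla c(v)$. We use the coordinates $x'=x+a/\sqrt k$ and $y'=y+b/\sqrt k$. Let $\chi=\theta(\cdot/\ell)$, where $\ell$ is large. Let $q$ be the probability density
\[
 q(a,b)\ \propto\ \chi(Aa)\,\chi(b)\,\gn_{M^{-1}}(b-Aa).
\]
Under $q$, the vectors $Aa$ and $b$ have the same density, proportional to $\chi\chi'$, where $\chi'=\chi*\gn_{M^{-1}}$. The conditional density of $b$ is $q(b|a)=\chi(b)\gn_{M^{-1}}(b-Aa)/\chi'(Aa)$.

Put $F(a,b)=q(a,b)/\gn_\Sigma(b-a)$. Let $\pi^k_z$ be the probability measure which, in the coordinates $(a,b)$, is proportional to $F(a,b)\,da\,\gn^k_v(db-a)$. In these coordinates, its marginal densities are proportional to
\[
 F_k(a)=\int F(a,a+\zeta)\,\gn^k_v(d\zeta)\qquad\text{and}\qquad\int F(b-\zeta,b)\,\gn^k_v(d\zeta).
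\]
They are supported in a fixed ball, and their derivatives of each order are bounded uniformly in $k$ and $z$. By \eqref{eq-clt} and compactness, they converge to the marginals of $q$, uniformly in the variable and in $z\in G$. Denote by $g^k_{0,z}$ and $g^k_{1,z}$ the marginal densities in the original coordinates.

Under $\pi^k_z$, the conditional law of $y'$ given $x'$ has the density
\[
 e^{k(p\cdot(y'-x')-\Lambda(p))}F(a,b)/F_k(a)
\]
with respect to the law of $x'+S_k/k$. By the entropy inequality, $V_k(u;g^k_{0,z},g^k_{1,z})$ is at most the $\pi^k_z$-integral of the logarithm of this density. On the support of $\pi^k_z$,
\[
 k\big(p\cdot(y'-x')-\Lambda(p)\big)=k\big(\psi(y')-\varphi(x')\big)-\tfrac12\nabla^2\psi(y)b\cdot b+\tfrac12\nabla^2\varphi(x)a\cdot a+o(1).
\]
Since $t\log t$ is continuous on $[0,\infty)$, the integral of $\log(F/F_k)$ tends to $\int q\log\big(q(b|a)/\gn_\Sigma(b-a)\big)$. Using Lemma \ref{lem-regular}(b), the terms other than $k(\psi-\varphi)$ thus contribute, in the limit,
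\begin{multline*}
 \int q\,\Big[\log q(b|a)+\tfrac12\log\det(2\pi\Sigma)+\tfrac12|b-Aa|_M^2\Big]\,da\,db\\
 =\tfrac12\log\det(\Sigma M)+\frac{\int\chi\chi'\log(\chi/\chi')}{\int\chi\chi'}.
\end{multline*}
The last term is at most $\int\chi^2/\int\chi\chi'-1$. We choose $\ell$ so large that this is at most $\eps$ for all $z\in G$. With Lemma \ref{lem-regular}(c) we obtain, uniformly on $G$,
\begin{equation}\label{eq-local}
 V_k(u;g^k_{0,z},g^k_{1,z})\le k\int(\psi g^k_{1,z}-\varphi g^k_{0,z})+\frac12\log\frac{\rho_1(y)}{\rho_0(x)}+\eps+o(1).
\end{equation}

\Step{The remainders}
Put $g^k_i=\int_Gg^k_{i,z}\,\pih(dz)$. Then $\sup|\nabla^jg_i^k|=O(k^{j/2})$, and $g_i^k$ vanishes outside an $O(k^{-1/2})$-neighborhood of $G_i'$. The integral $g_0^k(x')=\int_{G_0'}g^k_{0,z}(x')\rho_0(x)\,dx$ involves only points $x$ at distance $O(k^{-1/2})$ from $x'$. On this set, $\rho_0$ and the limiting profile are constant up to a uniform $o(1)$. The profile is a probability density and $\rho_0$ is bounded below near $G_0'$. Therefore $g^k_0\le(1+o(1))\rho_0$ uniformly, and likewise $g^k_1\le(1+o(1))\rho_1$.

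For large $k$, the functions $f_i=\rho_i-(1-\eps)g_i^k$ thus satisfy $\frac\eps2\rho_i\le f_i\le\rho_i$. Their common integral lies in $[\eps,2\eps]$. By Lemma \ref{lem-N}, $N_k(f_i)\le2\eps\|\theta\|+o(1)$.

\Step{A coupling of the remainders}
Lift the marginals of $\pi^k_z$ to $\Gamma$ by setting
\[
 \lambda_{0,z}=\frac{g^k_{0,z}(x')}{\rho_0(x')}\,\pih(dx'dy'),\qquad
 \lambda_{1,z}=\frac{g^k_{1,z}(y')}{\rho_1(y')}\,\pih(dx'dy').
\]
By Lemma \ref{lem-regular}(a), in the coordinates $(a,b)$ these measures have uniformly bounded supports and converge to the laws of $(a,Aa)$ and $(A^{-1}b,b)$ under $q$. These two laws coincide. Hence the measures $\lambda_i=(1-\eps)\int_G\lambda_{i,z}\,\pih(dz)$ satisfy $kW_2^2(\lambda_0,\lambda_1)\to0$, where $W_2$ is the quadratic Wasserstein distance between measures of equal mass on $\RR^{2d}$. Also $\lambda_i\le(1-\eps/2)\pih$.

Take an integer $n\ge2/\eps$ and put $\sigma_j=\pih-(1-\frac jn)\lambda_0-\frac jn\lambda_1$ for $0\le j\le n$. Then $\sigma_j\ge\frac\eps2\pih\ge\lambda_1/n$, and $\sigma_{j+1}$ is obtained from $\sigma_j$ by replacing $\lambda_1/n$ with $\lambda_0/n$. It follows that $W_2(\sigma_0,\sigma_n)\le\sqrt n\,W_2(\lambda_0,\lambda_1)$.

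Let $\gamma$ be the image of an optimal coupling of $\sigma_0$ and $\sigma_n$ under $((x,y),(x',y'))\mapsto(x,y')$. Its marginals are $f_0\,dx$ and $f_1\,dx$. For two points of $\Gamma$,
\[
 I(x,y')\le c(y'-x)+c(y-x')-c(y-x)-c(y'-x')\le C|x-x'|\,|y-y'| .
\]
Therefore $k\int I\,d\gamma\to0$.

\Step{Conclusion}
Proposition \ref{prop-rem} now gives
\[
 V_k(u;f_0,f_1)\le k\int(\psi f_1-\varphi f_0)+C\eps\log(1/\eps)+o(1),
\]
with $C$ independent of $\eps$. We add the integral of \eqref{eq-local} against $(1-\eps)\pih|_G$ and take the supremum over $u$. This yields
\[
 \limsup_k(\cS_k-k\cT)\le\frac{1-\eps}2\int_G\log\frac{\rho_1(y)}{\rho_0(x)}\,d\pih+C\eps\log(1/\eps).
\]
It remains to let $\eps\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm-yes}}
By Lemma \ref{lem-upper}, $\cS_k$ is finite for large $k$. Hence $\Ph^k$ exists, $G_k>0$ $\mu_0$-almost everywhere, and $Q^k$ is well defined. Since $\Ph^k$ has the marginals $\mu_0$ and $\mu_1$,
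\[
 \cS_k-k\cT=-\int\log G_k\,d\mu_0+H(\Ph^k|Q^k).
\]
Lemmas \ref{lem-lower} and \ref{lem-upper} now give both (1) and (2).

By Pinsker's inequality, it is enough to prove (3) for $Q^k$. The Gaussian limit follows from Lemma \ref{lem-lower}. By Mogulskii's theorem \cite[Theorem 5.1.2]{DZ98}, the rescaled walk started at $x$ satisfies the large deviation principle with the coercive rate function $\int_0^1c(\dot X_t)\,dt$. If $(x,y)$ is regular, then among the paths from $x$ to $K_1$, the functional $\psi(X_1)-\varphi(x)-\int_0^1c(\dot X_t)\,dt$ is nonpositive and vanishes only at the constant speed segment from $x$ to $y$. As $G_k(x)$ has a positive limit, the upper bound in Varadhan's lemma shows that $Q^k(\cdot\mid X_0=x)$ concentrates on this segment.\qed

\section{Exact transport of small remainders}\label{sec-rem}

This section proves Proposition \ref{prop-rem}. We run $f_0$ forward and $f_1$ backward until they meet within the length of a few steps. The remaining mismatch is paid for by the local oscillation of $u_n$, and the payment is spread over a number of times $n$ of order $k$. We then show that this oscillation is bounded on average along every line.

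We need two tools. For $U\in C_b$, define
\[
 J[U](x)=1+\log\int e^{U(x+z)}\,\nu(dz)-\int U(x+z)\,\nu(dz)\ \ge1 .
\]

\begin{theorem}\label{thm-poincare}
For each $r>0$ there are $L,C$ such that, for all $U\in C_b$ and all Borel $f$ supported in $B_r$ with $\int f=0$,
\[
 \Big|\int Uf\,dx\Big|\le C\,\|f\|\int_{B_L}J[U]\,dx .
\]
\end{theorem}

\begin{lemma}\label{lem-llt}
There are $r_0,n_*,\kappa>0$ such that, for all $v\in K$ and $n\ge n_*$,
\[
 \PP(|S_n-nv|\le r_0)\ge\kappa\,n^{-d/2}e^{-nc(v)} .
\]
\end{lemma}

They are proved in Section \ref{sec-poincare} and in the Appendix. We take the $L$ which corresponds to $r=r_0+2$. For $u\in C_b$, put
\[
 \cD_n(w)=\int_{B_L}J[u_n(w+\cdot/k)]\,dx,\qquad
 \Delta=\sup_{a,b}\ \frac1k\sum_{k/3\le n\le2k/3}\cD_n\Big(a+\frac nk(b-a)\Big),
\]
where $a\in K_0+B_{\delta_0}$ and $b\in K_1+B_{\delta_0}$. Since $u$ is bounded, $\Delta$ is finite. Proposition \ref{prop-rem} is the conjunction of the next two lemmas. Both use the entropy inequality in the form
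\begin{equation}\label{eq-gibbs}
 \EE u_{n'}(x+Y/k)-u_n(x)\le H(Y|S_{n'-n}),\qquad 0\le n<n'\le k,
\end{equation}
which holds for every point $x$ and every random vector $Y$.

\begin{lemma}\label{lem-meet}
For all large $k$, all $u\in C_b$, and all $f_0,f_1,\eps,\gamma$ as in Proposition \ref{prop-rem},
\[
 V_k(u;f_0,f_1)\le k\int c(y-x)\,d\gamma+\eps\log(C/\eps)+C\Delta\big(N_k(f_0)+N_k(f_1)\big).
\]
\end{lemma}

\begin{proof}
\Step{Cutting into pieces}
Let $\bar f_i(a)=\int f_i(a+x/k)\theta(x)\,dx$. Where it is positive, define the probability density $p^a_i=\theta\,f_i(a+\cdot/k)/\bar f_i(a)$. For any function $h$, write $h[p,a]=\int h(a+x/k)p(x)\,dx$. Then
\begin{equation}\label{eq-pieces}
 \int hf_i\,dx=\int h[p_i^a,a]\,\bar f_i(a)\,da,\qquad\int\|p_i^a\|\,\bar f_i(a)\,da\le N_k(f_i).
\end{equation}
Convolving $\gamma$ in both variables with $k^d\theta(k\,\cdot)$ gives a coupling $\bar\gamma$ of $\bar f_0$ and $\bar f_1$. As $c$ is Lipschitz on $K$, we have $k\int c\,d\bar\gamma\le k\int c\,d\gamma+C\eps$.

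\Step{Bringing two pieces together}
Fix $(a,b)\in\supp\bar\gamma$ and $n\in[k/3,2k/3]$. Let $v=b-a$, let $W$ be uniform in $B_1$, and put
\[
 w_n=a+\frac nk\,v+\frac W{\sqrt k}.
\]
Given $W$, let $Y$ have the law of $S_n$ conditioned on $|S_n-nv-\sqrt kW|\le r_0$. Likewise, let $Y'$ have the law of $S_{k-n}$ conditioned on $|S_{k-n}-(k-n)v+\sqrt kW|\le r_0$. Both $a+Y/k$ and $b-Y'/k$ are within $r_0/k$ of $w_n$.

For each $z$, the event $|z-nv-\sqrt kW|\le r_0$ has probability at most $Ck^{-d/2}$. By Lemma \ref{lem-llt}, the law of $Y$ therefore has a density at most $Ce^{nc(z/n)}$ with respect to that of $S_n$. Since $\EE W=0$, Taylor's formula gives
\[
 H(Y|S_n)\le n\,\EE c(v+\sqrt kW/n)+C\le nc(v)+C .
\]
Similarly, $H(Y'|S_{k-n})\le(k-n)c(v)+C$.

Let $O$ be a fixed ball which contains $(K_0\cup K_1)+B_1$, and define
\[
 u_n^*(y)=-\log\EE\big[(\1_Oe^{-u_n})(y-S_{k-n}/k)\big].
\]
For $|y-b|\le1/k$ we have $y-Y'/k\in O$, and the entropy inequality gives $u^*_n(y)-\EE u_n(y-Y'/k)\le H(Y'|S_{k-n})$. Together with \eqref{eq-gibbs}, this yields
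\begin{align*}
 u_n^*[p_1^b,b]-u_0[p_0^a,a]
 &\le kc(v)+C+\EE\big(u_n[p_1^b,b-Y'/k]-u_n[p_0^a,a+Y/k]\big)\\
 &\le kc(v)+C+C\big(\|p_0^a\|+\|p_1^b\|\big)\,\EE\cD_n(w_n).
\end{align*}
The second line is Theorem \ref{thm-poincare}, applied to $U=u_n(w_n+\cdot/k)$ and to the difference of two translates of $p_1^b$ and $p_0^a$.

\Step{Summing up}
By Fubini's theorem and the definition of $u_n$, the integral $\int e^{u-u_n^*}\,dy$ equals the volume of $O$. Since $f_1\le\sup\rho_1$, Jensen's inequality gives
\[
 \int(u-u^*_n)f_1\,dy\le\eps\log(C/\eps).
\]
We add this to the $\bar\gamma$-integral of the previous estimate, and average over $n$. For fixed $a,b,W$, the points $w_n$ lie on one of the lines in the definition of $\Delta$. Hence the average of $\cD_n(w_n)$ is at most $C\Delta$, and \eqref{eq-pieces} completes the proof.
\end{proof}

\begin{lemma}\label{lem-apriori}
There is a constant $C$ such that, for all large $k$ and all $u\in C_b$ with $V_k(u;\rho_0,\rho_1)\ge0$, we have $\Delta\le C$.
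\end{lemma}

\begin{proof}
We send a fixed fraction of the mass along a line where $u_n$ oscillates most. Let $\vartheta$ be a smooth compactly supported probability density which is bounded below on $B_{L+r_0}$, and put $\bar u_n(x)=u_n[\vartheta,x]$. We use two kinds of moves.

\emph{Steering.} Suppose that $n'-n\ge n_*$ and $k(x'-x)/(n'-n)\in K$. Condition the walk as in Lemma \ref{lem-llt} and apply \eqref{eq-gibbs}. This gives a random point $X'$ within $r_0/k$ of $x'$ such that
\begin{equation}\label{eq-steer}
 \EE\bar u_{n'}(X')-\bar u_n(x)\le C(n'-n).
\end{equation}

\emph{A free move.} Since $\nu$ is a truncation of $S_{n_0}$, we have $u_{n-n_0}(x)\ge\log\int e^{u_n(x+z/k)}\nu(dz)-C$. By the definition of $J$, whenever $|x-w|\le r_0/k$,
\begin{equation}\label{eq-free}
 \int\bar u_n(x+z/k)\,\nu(dz)-\bar u_{n-n_0}(x)\le C-\kappa\,\cD_n(w).
\end{equation}

Choose $a,b$ which realize at least half of the supremum $\Delta$, and put $w_n=a+\frac nk(b-a)$. Let $N$ be a large constant. For some residue class modulo $N$, its members $t_1<\dots<t_l$ in $[k/3,2k/3]$ satisfy $\sum_j\cD_{t_j}(w_{t_j})\ge k\Delta/(2N)$.

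Every neighborhood of a point of $K_i$ contains a point at which $\rho_i$ is positive and continuous. By compactness, there is $\kappa_0>0$, independent of $a$ and $b$, and there are balls $O_0\subset B(a,3\delta_0)$ and $O_1\subset B(b,3\delta_0)$ of radius $\kappa_0$ with $\rho_i\ge\kappa_0$ on $O_i$. Let $\xi_0,\xi_1$ be independent and uniform in the concentric balls of half radius.

Start from $\xi_0$ at time $0$. For $j=1,\dots,l$, steer towards $w_{t_j}$ until time $t_j-n_0$, and then make a free move. Finally, steer towards $\xi_1$ until time $k$, and call the endpoint $\xi_1'$. In the first and last steering moves, the required velocity is within $9\delta_0+o(1)$ of $b-a$. In the others, it is within $C/N$ of $b-a$. So all these velocities are in $K$, provided that $N$ and then $k$ are large.

Let $h_0$ and $h_1$ be the densities obtained by convolving the laws of $\xi_0$ and $\xi_1'$ with $k^d\vartheta(k\,\cdot)$. Summing \eqref{eq-steer} and \eqref{eq-free}, we get
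\[
 V_k(u;h_0,h_1)\le Ck-\kappa k\Delta .
\]
Each of $\xi_0,\xi_1'$ falls in a given ball of radius $1/k$ with probability at most $Ck^{-d}$. Hence $\sup|\nabla^jh_i|\le C_jk^j$. Moreover, $h_i$ is supported in $O_i$. So $\eta h_i\le\rho_i$ for a constant $\eta\in(0,1/2)$. Lemma \ref{lem-meet}, applied with any coupling, and Lemma \ref{lem-N}(a) give
\[
 V_k(u;\rho_0-\eta h_0,\rho_1-\eta h_1)\le Ck+C\Delta .
\]
Altogether, $0\le V_k(u;\rho_0,\rho_1)\le Ck+(C-\eta\kappa k)\Delta$, with constants independent of $u$. The result follows for large $k$.
\end{proof}

\section{A Poincar\'e inequality for singular steps}\label{sec-poincare}

This section proves Theorem \ref{thm-poincare}. If $|\hat\nu(\xi)|=1$ for some $\xi\ne0$, then the same holds at all integer multiples of $\xi$, and $\omega_\nu$ vanishes there. Our choice of $\nu$ excludes this. In particular, $\nu$ is not carried by a hyperplane, and $\omega_\nu$ is bounded below on compact subsets of $\RR^d\setminus\{0\}$.

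\subsection*{Reduction to a torus}
Write $\cD=\int_{B_L}J[U]$ and $\tilde U(x)=\int U(x+z)\nu(dz)$. We take $L$ large, so that $\cD\ge1$. If $\nu'\le e^h\nu$ is a probability measure, Jensen's inequality gives
\begin{equation}\label{eq-rare}
 \int\big(U(x+z)-\tilde U(x)\big)^+\nu'(dz)\le h+\log\big(1+e^{J[U](x)-1}\big)\le h+J[U](x).
\end{equation}
In particular, $\int|U(x+z)-\tilde U(x)|\,\nu(dz)\le2J[U](x)$.

Fix $d+1$ compact subsets of $\supp\nu$ with positive measure, such that every choice of one point in each is affinely independent. By averaging, we can choose such points $z_0,\dots,z_d$, depending on $U$, with
\begin{equation}\label{eq-basis}
 \int_{B_L}|U(x+z_i)-\tilde U(x)|\,dx\le C\cD,\qquad0\le i\le d .
\end{equation}
The vectors $z_i-z_0$ generate a lattice $\mathbb L$, with fundamental parallelepiped $\Pi$. They range over a compact set of bases, so the constants below do not depend on $U$. Let $\TT=\RR^d/\mathbb L$, with its Haar probability measure. A \emph{frequency} is a nonzero $\xi$ such that $e^{i\xi\cdot x}$ is $\mathbb L$-periodic. Frequencies satisfy $|\xi|\ge\kappa$.

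Let $U'$ be the periodic extension of $U|_\Pi$. Let $B'$ be a fixed ball which contains $B_r$ and $\Pi+\supp\nu$. Each cell which meets $B'$ is joined to $\Pi$ by a bounded number of steps $\pm(z_i-z_0)$. So, if $L$ is large enough, \eqref{eq-basis} gives $\int_{B'}|U-U'|\le C\cD$. It is therefore enough to prove
\begin{equation}\label{eq-goal}
 \Big|\int_\TT U'f'\Big|\le C\|f\|\,\cD,
\end{equation}
where $f'$ is the periodization of $f$. Note that $f'$ has mean zero.

The function $\ell(w)=\int_\TT|U'(\cdot+w)-U'|$ is subadditive. For a probability measure $\lambda$ on $\TT$, put $\ell(\lambda)=\int\ell\,d\lambda$. Then
\begin{equation}\label{eq-ell}
 \ell(\lambda*\lambda')\le\ell(\lambda)+\ell(\lambda'),\qquad
 \Big|\int_\TT U'\,(g-g*\lambda)\Big|\le\ell(\lambda)\sup|g| .
\end{equation}
Translates of $U'$ have the same mean, so $\ell(z-z_0)=2\int_\TT(U'(\cdot+z)-U'(\cdot+z_0))^+$. Replacing $U'$ by $U$ and using \eqref{eq-rare} and \eqref{eq-basis}, we obtain
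\begin{equation}\label{eq-cost}
 \int\ell(z-z_0)\,\nu'(dz)\le C(1+h)\,\cD\qquad\text{for every probability }\nu'\le e^h\nu .
\end{equation}

\subsection*{Proof of Theorem \ref{thm-poincare} in case (A)}
Let $\lambda$ be the image of $\nu$ on $\TT$ under $z\mapsto z-z_0$. Then $|\hat\lambda|\le1-\kappa$ at all frequencies. For a Borel set $E\subset\TT$, Parseval's identity gives
\[
 \int|E\,\triangle\,(E+w)|\,\lambda(dw)=2\sum_{\xi}|\hat\1_E(\xi)|^2\big(1-\mathrm{Re}\,\hat\lambda(\xi)\big)\ge2\kappa|E|(1-|E|).
\]
Integrating over the level sets of $U'$, we find $\kappa\iint|U'(x)-U'(y)|\,dxdy\le\ell(\lambda)$. By \eqref{eq-cost}, $\ell(\lambda)\le C\cD$, and \eqref{eq-goal} follows.\qed

\subsection*{Proof of Theorem \ref{thm-poincare} in cases (B) and (C)}
Fix $\sigma$ with $\tau(\nu)<\sigma<\beta$. Then $\omega_\nu(\xi)\ge\kappa|\xi|^{-\sigma}$ at all frequencies. We first deal with one frequency, and then with all frequencies up to a given size.

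\begin{lemma}\label{lem-one}
For each frequency $\xi$ there is $w\in\TT$ with $|e^{i\xi\cdot w}-1|\ge1$ and $\ell(w)\le C|\xi|^\sigma\cD$.
\end{lemma}

\begin{proof}
Let $X(z)=|e^{i\xi\cdot(z-z_0)}-1|$ and $s=\omega_\nu(\xi)/4$. We have $\int e^{X/s}d\nu>2$. Otherwise, the bound $|e^{i\xi\cdot z}-\hat\nu(\xi)|\le X(z)+\int X\,d\nu$ and Jensen's inequality would give $\omega_\nu(\xi)\le2s$. Hence there is $t\in[s/2,2]$ with
\[
 \nu(X\ge t)\ge\tfrac12e^{-2t/s},
\]
since otherwise $\int e^{X/s}d\nu\le e^{1/2}+\frac12e^{-1/2}<2$. Apply \eqref{eq-cost} to $\nu'=\nu(\cdot\mid X\ge t)$, for which we can take $1+h\le6t/s$. We get a point $z$ with $X(z)\ge t$ and $\ell(z-z_0)\le C\cD t/s$. Some multiple $w=j(z-z_0)$ with $1\le j\le C/t$ satisfies $|e^{i\xi\cdot w}-1|\ge1$. By subadditivity, $\ell(w)\le C\cD/s$.
\end{proof}

Treating the $O(R^d)$ frequencies of size at most $R$ one by one would lose $d$ derivatives. An entropy increment argument, of a kind common in additive combinatorics, loses only logarithms.

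\begin{lemma}\label{lem-all}
For each $R\ge2$ there is a probability measure $\lambda_R$ on $\TT$ such that $\ell(\lambda_R)\le CR^\sigma(\log R)^2\,\cD$, and $|\hat\lambda_R(\xi)|\le R^{-d-\beta}$ for all frequencies with $|\xi|\le R$.
\end{lemma}

\begin{proof}
Let $p_0$ be the density on $\TT$ of the projection of the uniform law on $B_{1/(2R)}$. Then $\int_\TT p_0\log p_0\le C\log R$, and $|\hat p_0(\xi)|\ge1/2$ for $|\xi|\le R$.

Start with the Dirac mass $\lambda$ at $0$. As long as $|\hat\lambda(\xi)|>1/2$ for some frequency with $|\xi|\le R$, take $w$ from Lemma \ref{lem-one} and replace $\lambda$ by the average of $\lambda$ and its translate by $w$. The density $p=p_0*\lambda$ is then replaced by $\bar p=(p+p')/2$, where $p'=p(\cdot-w)$. We have
\[
 \|p-p'\|_{L^1}\ge|\hat p(\xi)|\,|e^{i\xi\cdot w}-1|\ge1/4 .
\]
By Pinsker's inequality,
\[
 \int_\TT p\log p-\int_\TT\bar p\log\bar p=\tfrac12H(p|\bar p)+\tfrac12H(p'|\bar p)\ge\tfrac18\|p-p'\|_{L^1}^2\ge\tfrac1{128}.
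\]
Entropy relative to the Haar measure is nonnegative, so the procedure stops after at most $C\log R$ rounds. At that point, $|\hat\lambda|\le1/2$ at all frequencies with $|\xi|\le R$, and $\ell(\lambda)\le CR^\sigma\log R\ \cD$. Take for $\lambda_R$ the convolution power of $\lambda$ of order $\lceil(d+\beta)\log_2R\rceil$.
\end{proof}

Fix $\sigma'\in(\sigma,\beta)$. We claim that
\begin{equation}\label{eq-equi}
 \sup|f'*\lambda_R|\le C\|f\|\,R^{-\sigma'} .
\end{equation}

In case (B), convolve $f'$ with $R^d\phi(R\,\cdot)$, where $\hat\phi$ is smooth, supported in $B_1$ and equal to $1$ near $0$. The result is a trigonometric polynomial which is uniformly within $C\|f\|R^{-\beta}$ of $f'$. It has mean zero, and it has $O(R^d)$ coefficients, each at most $C\|f\|$. So \eqref{eq-equi} follows from Lemma \ref{lem-all}.

In case (C), let $\delta=R^{-\sigma'/\beta}$, and let $\lambda'$ be the convolution of $\lambda_R$ with $\delta^{-d}\theta(\cdot/\delta)$. The density of $\lambda'$ is $1+O(R^{-\beta})$ uniformly. Indeed, the frequencies up to $R$ are handled by Lemma \ref{lem-all}, and the others by the rapid decay of $\hat\theta$, because $\delta R$ is a positive power of $R$. Therefore
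\[
 |f'*\lambda_R|\le|f'*\lambda'|+(\osc_\delta f')*\lambda'\le C\|f\|\,(R^{-\beta}+\delta^\beta),
\]
which gives \eqref{eq-equi}.

Finally, put $g_0=f'$ and $g_j=g_{j-1}*\lambda_{2^j}$ for $j\ge1$. Convolutions commute, so \eqref{eq-equi} gives $\sup|g_j|\le C\|f\|2^{-j\sigma'}$. By \eqref{eq-ell},
\[
 \Big|\int_\TT U'f'\Big|\le\sum_{j\ge1}\Big|\int_\TT U'(g_{j-1}-g_j)\Big|
 \le C\|f\|\,\cD\sum_{j\ge1}j^2\,2^{j(\sigma-\sigma')} .
\]
The series converges, and \eqref{eq-goal} is proved.\qed

\appendix
\section{A local large deviation bound}

Lemma \ref{lem-llt} is a weak form of the local limit theorems of Stone \cite{Sto67}. It needs no arithmetic assumption, and we include a proof.

\begin{proof}[Proof of Lemma \ref{lem-llt}]
Let $\PP_v$ be the law under which the steps are tilted to have mean $v$. Then
\[
 \PP(|S_n-nv|\le r_0)\ge e^{-nc(v)-r_0|\nabla c(v)|}\,\PP_v(|S_n-nv|\le r_0).
\]
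Uniformly in $v\in K$, the characteristic function of $Z-v$ under $\PP_v$ is $\exp(-\frac12|\xi|^2_{\Sigma(v)}+O(|\xi|^3))$ near $0$. Its modulus is thus at most $e^{-\kappa|\xi|^2}$ on some ball $B_{2\eta}$.

Take a nonzero real Schwartz function $g$ with $|g|\le1$ and $\supp\hat g\subset B_\eta$. Put $h(x)=(1-|x|^2/r_0^2)\,g(x)^2$, with $r_0$ so large that $\int h>0$. Then $h\le\1_{B_{r_0}}$ and $\supp\hat h\subset B_{2\eta}$. By Fourier inversion and dominated convergence,
\[
 n^{d/2}\,\EE_vh(S_n-nv)\longrightarrow\det(2\pi\Sigma(v))^{-1/2}\int h\,dx
\]
uniformly in $v\in K$. The lemma follows.
\end{proof}

\end{document}
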